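# Separable direct and indirect effects without strict positivity: minimax rates in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a competing event, the total effect of a treatment can be split into separable direct and indirect effects in two ways. Efficient estimation of these effects is usually studied under strict positivity, that is, with the probability of remaining at risk bounded away from zero. Here we determine what can be estimated when the event hazards are unrestricted. We consider a balanced randomized trial in which the usual identifiability conditions hold and the cumulative censoring hazard is bounded. No prespecified decomposition can then be estimated uniformly consistently. Yet, without covariates, a decomposition chosen from the data can be estimated at rate $n^{-1/3}$, and no method of choosing does better. With $K$ causes of failure, the minimax rate is $n^{-1/(K+1)}$. With covariates, the choice must depend on the covariates. If the largest Hellinger error among the working event hazards is $\varepsilon\ge n^{-1/2}$, and the censoring model is no worse, the minimax rate for the least favourable working hazards is $n^{-1/(K+1)}+\varepsilon^{2/K}$. This holds however small the other positive error bounds are, so the product form of double robustness is lost. Finally, for two causes and no covariates, we give the sharp trade-off between the errors of the two decompositions, and show that one of them is estimable at rate $n^{-1/2}$ if two counterfactual survival curves do not cross.

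## 1 Introduction

A treatment can change the risk of an event by acting on that event, or by changing how many individuals are removed by a competing event. The separable effects of Stensrud et al. (2022), which build on Robins and Richardson (2010) and Didelez (2019), distinguish these mechanisms by imagining that two components of the treatment are given separately. Martinussen and Stensrud (2023) derived the efficient influence function in continuous time. They showed that, in a trial with a correct censoring model, the one-step estimator is consistent if either of the two cause specific hazard models is correct.

These effects combine a hazard from one arm with a hazard from the other, and this is a problem when an arm runs out of individuals. Suppose that almost all controls die from the competing cause during the first year, and that a drug prevents these deaths. Individuals given only the protective component of the drug would survive the year and then face the control hazard of the event of interest. The trial says almost nothing about that hazard. Individuals given only the other component would die within the year, as the controls do, and their risk is easy to estimate. Thus one decomposition of the total effect is out of reach while the other is not.

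There is a general reason for this. Let $S_{ab}$ be the event-free survival function, given covariates, when the two components are set to $a$ and $b$. The identifiability conditions imply that

$$S_{01}S_{10}=S_{00}S_{11}. \tag{1}$$

When an observed arm is nearly empty, so is at least one of the two hypothetical arms. We determine how much protection this gives, by proving upper and lower bounds that agree up to constants for every sample size. The lower bounds apply to all estimators and all ways of choosing a decomposition. In particular, they limit how far the robustness result of Martinussen and Stensrud (2023) can be strengthened.

The closest recent work that we know of is Deng et al. (2026), who give efficient, multiply robust estimators for any number of causes. They assume that the conditional probability of remaining at risk is bounded away from zero. Near violations of positivity with competing events have also been studied by simulation (arXiv:2510.24018). For average treatment effects, weak overlap is known to slow estimation (Khan and Tamer, 2010). Remedies include tail conditions (Dorn, 2025), smoothness conditions (Mou et al., 2023), trimming the population (Crump et al., 2009) and reporting bounds (Susmann et al., 2025). We keep the whole population and the whole follow-up period, and use only the freedom to order the treatment components. The resulting estimand is data-adaptive, in the sense of Hubbard et al. (2016).

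Section 2 sets up the problem. Section 3 gives the rule for choosing a decomposition and the minimax rate without covariates. Section 4 treats covariates and robustness. Section 5 gives finer results for two causes, and Section 6 concludes. All proofs are in the Appendix.

## 2 Setting and notation

We observe $n$ independent, identically distributed individuals on a fixed interval $[0,\tau]$. Each has baseline covariates $W$ and a treatment $A$ with $P(A=1\mid W)=1/2$. There are $K\ge2$ causes of failure. Cause 1 is the event of interest, and we label censoring as cause 0. Let $N_j$ be the observed counting process for cause $j$, let $Y=1-\sum_{j=0}^KN_j$, and let $O$ denote the data from one individual.

Given $A=a$ and $W=w$, cause $j$ has hazard $\lambda_{ja}(s\mid w)$, which is integrable on $[0,\tau]$. The cumulative hazard is $\Lambda_{ja}$. Suppressing $w$, we write

$$G_{ja}=e^{-\Lambda_{ja}},\qquad R_a=\prod_{j=0}^KG_{ja},$$

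so that $R_a$ is the probability of being at risk in arm $a$.

### 2.1 Decompositions of the total effect

The treatment has one component for each cause of failure. A *regime* $b\in\{0,1\}^K$ assigns a level to each component. It is *pure* if all levels are equal, and *mixed* otherwise. We assume consistency, independent censoring and the dismissible component conditions, under which the hazard of cause $j$ in regime $b$ is $\lambda_{jb_j}$ (Martinussen and Stensrud, 2023; Deng et al., 2026). The conditional survival function and the cumulative incidence of cause 1 are then

$$S_b=\prod_{j=1}^KG_{jb_j},\qquad F_b(s)=\int_0^sS_b\,d\Lambda_{1b_1}.$$

All our results concern these functionals of the observed data law.

An ordering of the components defines a path of regimes from $(0,\dots,0)$ to $(1,\dots,1)$, along which the components are switched on one at a time. A *rule* $\sigma$ assigns an ordering to each $w$. Let $b_j^-(w)$ and $b_j^+(w)$ be the regimes just before and just after component $j$ is switched on. The separable effect of component $j$ is

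$$\delta_j(\sigma)=E\bigl\{F_{b_j^+(W)}(\tau\mid W)-F_{b_j^-(W)}(\tau\mid W)\bigr\}. \tag{2}$$

For every rule, these effects sum to the total effect. When $K=2$, $\delta_1$ is the direct effect and $\delta_2$ is the indirect effect, and the two constant rules give the two decompositions in Martinussen and Stensrud (2023).

We also allow $\sigma(w)$ to be a probability distribution over orderings, in which case (2) is averaged accordingly. Our lower bounds therefore cover averages of decompositions. Our estimators use a single ordering for each $w$.

### 2.2 Positivity and the estimation problem

Let $\mathcal P$ be the set of laws as above that satisfy

$$\Lambda_{0a}(\tau\mid w)\le\Gamma\quad\text{for all }a,w. \tag{3}$$

Every law in $\mathcal P$ has $R_a(\tau\mid w)>0$. It thus satisfies the positivity conditions of Martinussen and Stensrud (2023), and all effects are identified. However, $R_a$ can be arbitrarily small.

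A *procedure* returns a rule $\hat\sigma$ and estimates $\hat\delta_1,\dots,\hat\delta_K$. Its loss is

$$\ell=\max_{1\le j\le K}|\hat\delta_j-\delta_j(\hat\sigma)|,$$

where $\hat\sigma$ is held fixed in the expectation (2). Throughout, $c$ and $C$ are positive constants that depend only on $K$ and $\Gamma$. Their values may change between occurrences.

## 3 Choice of decomposition and estimation without covariates

Fix a level $r\in(0,1]$ and follow the $2K$ curves $G_{ja}$ with $j\ge1$.

> **First-passage ordering.** Let $u$ be the first time at which one of the curves is at most $r$, with ties broken in a fixed way. If this curve is $G_{j0}$, switch on component $j$ last. If it is $G_{j1}$, switch on component $j$ first. Take the other components in numerical order. If no curve reaches $r$, put $u=\tau$ and use numerical order.

Every mixed regime $b$ on the resulting path has the selected curve as a factor of $S_b$. A mixed regime also shares at least one hazard with each arm. Hence

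$$S_b(u)\le r\ \text{ if }u<\tau,\qquad \frac{S_b(s)}{R_a(s)}\le e^\Gamma r^{-(K-1)}\ \text{ for }s\le u,\ a=0,1. \tag{4}$$

The first inequality says that little can happen after $u$. The second bounds the weights that are needed before $u$. Balancing the error $r$ against the standard deviation $(nr^{K-1})^{-1/2}$ suggests taking $r=n^{-1/(K+1)}$.

Suppose now that there are no covariates, and call this model $\mathcal P_0$. Let $\hat\Lambda_{ja}$ be the Nelson–Aalen estimators and $\hat G_{ja}$ the corresponding product-limit estimators. Put

$$\hat S_b=\prod_{j=1}^K\hat G_{jb_j},\qquad \hat F_b(t)=\int_0^t\hat S_b(s-)\,d\hat\Lambda_{1b_1}(s). \tag{5}$$

We apply the first-passage ordering to the curves $\hat G_{ja}$ with $r=n^{-1/(K+1)}$, and substitute (5) in (2). No sample splitting is used.

**Theorem 1.** *For every $n\ge1$,*

$$c\,n^{-1/(K+1)}\le\inf_{\text{procedures}}\ \sup_{P\in\mathcal P_0}E_P\,\ell\le C\,n^{-1/(K+1)},$$

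*and the procedure above attains the upper bound. If the rule is fixed in advance, the minimax risk is at least $c$. Both lower bounds hold without censoring.*

## 4 A stopped one-step estimator and estimation with covariates

Now let $W$ be arbitrary. We are given working hazards $\tilde\lambda_{ja}$ that are integrable and satisfy (3). We treat them as fixed, as when they are fitted on a separate sample. A tilde marks any quantity computed from them. For $j=0,\dots,K$, define the error $\mathcal E_j$ of the $j$th working model by

$$\mathcal E_j^2=\sum_{a=0}^1E\int_0^\tau(R_a\tilde R_a)^{1/2}\bigl(\lambda_{ja}^{1/2}-\tilde\lambda_{ja}^{1/2}\bigr)^2ds .$$

This is the contribution of cause $j$ to the squared Hellinger distance between the true and working conditional laws; see (A.2). Following the structure-agnostic formulation of Balakrishnan et al. (2023), we consider the model

$$\mathcal P(\tilde\lambda)=\{P\in\mathcal P:\ \mathcal E_j\le\varepsilon_j,\ j=0,\dots,K\},$$

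where the bounds $\varepsilon_j$ are given.

Let $Q_b(s)=\{F_b(\tau)-F_b(s)\}/S_b(s)\in[0,1]$ and $q_{jb}=I(j=1)-Q_b$. Define

$$\varphi_b(O;u)=\tilde F_b(\tau)+2\sum_{j=1}^KI(A=b_j)\int_0^u\frac{\tilde S_b(s)}{\tilde R_A(s)}\,\tilde q_{jb}(s)\bigl\{dN_j(s)-Y(s-)\,d\tilde\Lambda_{jA}(s)\bigr\}, \tag{6}$$

with all functions evaluated at $W$. With the true hazards and $u=\tau$, this is the uncentred efficient influence function of $E\{F_b(\tau\mid W)\}$, due to Martinussen and Stensrud (2023) when $K=2$.

For each $w$, apply the first-passage ordering to the curves $\tilde G_{ja}(\cdot\mid w)$. This gives a rule and a time $u(w)$. The *stopped one-step estimator* of $\delta_j$ is the sample mean of $\varphi_{b_j^+(W)}-\varphi_{b_j^-(W)}$, where we use $u=u(W)$ for mixed regimes and $u=\tau$ for pure regimes.

**Theorem 2.** *Let $\varepsilon_1,\dots,\varepsilon_K>0$ and $\varepsilon=\max_{j\ge1}\varepsilon_j$. Suppose that $n^{-1/2}\le\varepsilon\le1$ and $0\le\varepsilon_0\le\varepsilon$. Put*

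$$r_n=\max\bigl\{n^{-1/(K+1)},\ \varepsilon^{2/K}\bigr\}.$$

*(a) For all working hazards, the stopped one-step estimator with $r=r_n$ has $E_P\,\ell\le Cr_n$ for every $P\in\mathcal P(\tilde\lambda)$.*

*(b) There are working hazards for which every procedure has $\sup_{P\in\mathcal P(\tilde\lambda)}E_P\,\ell\ge cr_n$.*

*(c) There are working hazards for which every procedure whose rule is constant in $w$ has $\sup_{P\in\mathcal P(\tilde\lambda)}E_P\,\ell\ge c$.*

*Parts (b) and (c) hold even if $W$ is known to be uniform on $[0,1]$ and there is no censoring.*

### 4.1 Robustness

Take $K=2$ and suppose that the censoring hazard is known. If all true and working cumulative hazards are bounded by a constant, the ordinary one-step estimator has error of order at most

$$n^{-1/2}+\varepsilon_1\varepsilon_2;$$

see Appendix A.3. This is the quantitative form of the robustness found by Martinussen and Stensrud (2023). Without that bound, Theorem 2 gives the minimax rate

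$$n^{-1/3}+\max(\varepsilon_1,\varepsilon_2).$$

Thus, in the worst case, improving the better model does not improve the rate.

There is no conflict with consistency at a fixed law under an exactly correct model. The error $\mathcal E_j$ gives little weight to times at which almost nobody is at risk, and at which the model could not be checked. In our lower bound, the better model is wrong only at such times. The poorer model hides which covariate values have an empty risk set, so we cannot tell where each ordering is safe.

## 5 The two decompositions with a single competing event

Let $K=2$. For a mixed regime $b$, let $b'$ be the other mixed regime, and put

$$\rho_b(u)=\sup_{s\le u}S_b(s)/S_{b'}(s).$$

The next result bounds the difficulty of regime $b$ by this ratio, however small the risk sets are. Without covariates, write $\operatorname{err}_b$ for the root mean squared error of $\hat F_b(\tau)$ in (5).

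**Theorem 3.** *Let $K=2$.*

*(a) Let $P\in\mathcal P$, and let $b(w)$ be a fixed measurable choice of mixed regime. With the true hazards in (6),*

$$\operatorname{var}\{\varphi_{b(W)}(O;\tau)\}\le\tfrac14+2e^\Gamma E\{\rho_{b(W)}(\tau\mid W)\}.$$

*(b) For every $P\in\mathcal P_0$ and each mixed regime $b$,*

$$\operatorname{err}_b^2\le C\inf_{0\le u\le\tau}\bigl\{S_b(u)^2I(u<\tau)+\rho_b(u)/n\bigr\}. \tag{7}$$

*Consequently,*

$$\min(\operatorname{err}_{01},\operatorname{err}_{10})^2\,\max(\operatorname{err}_{01},\operatorname{err}_{10})\le C/n. \tag{8}$$

*(c) Let $0<x\le y\le1$ and $x^2y=1/n$. For any estimators of $F_{01}(\tau)$ and $F_{10}(\tau)$, there is a single law in $\mathcal P_0$ at which their root mean squared errors are at least $cx$ and $cy$, respectively.*

By (8), if one mixed regime has an error of constant order, the other has an error of order at most $n^{-1/2}$. The cube-root rate is the symmetric point of this trade-off, and part (c) shows that the whole trade-off is sharp.

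Suppose that $S_{01}$ and $S_{10}$ do not cross. Without covariates, the regime with the lower curve has $\operatorname{err}_b\le Cn^{-1/2}$. With covariates, choosing the lower curve for each $w$ gives an influence function with variance at most $1/4+2e^\Gamma$. Since

$$\log(S_{10}/S_{01})=(\Lambda_{10}-\Lambda_{11})+(\Lambda_{21}-\Lambda_{20}),$$

the curves cannot cross if treatment lowers one hazard and raises the other at all times. Cox models with treatment coefficients of opposite signs are an example.

## 6 Concluding remarks

The two separable decompositions have the same formal theory, but they can differ greatly in difficulty in a given trial. Identity (1) keeps them from both being inestimable within a covariate stratum, and our results give the resulting rates.

The guarantee concerns the chosen decomposition, which need not be the one of greatest scientific interest. If a drug has one helpful and one harmful component, the well-behaved regime in Section 5 has only the harmful one. A question about a drug with the harmful component removed may therefore still need strict positivity or extrapolation.

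We have not optimized the constants or studied finite sample performance numerically. The level $r_n$ in Theorem 2 uses a bound on the working model errors, and we leave open whether one can adapt to an unknown bound.

## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Crump, R. K., Hotz, V. J., Imbens, G. W. and Mitnik, O. A. (2009). Dealing with limited overlap in estimation of average treatment effects. *Biometrika*, 96, 187–199.

Deng, Y., Gilbert, P., Fong, Y. and Zhang, B. (2026). Causal mediation analysis for a time-to-event endpoint in the presence of competing events. arXiv:2611.13327.

Didelez, V. (2019). Defining causal mediation with a longitudinal mediator and a survival outcome. *Lifetime Data Analysis*, 25, 593–610.

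Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.

Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. *Annals of Statistics*, 18, 1501–1555.

Hubbard, A. E., Kherad-Pajouh, S. and van der Laan, M. J. (2016). Statistical inference for data adaptive target parameters. *International Journal of Biostatistics*, 12, 3–19.

*Illustrating implications of misaligned causal questions and statistics in settings with competing events and interest in treatment mechanisms* (2025). arXiv:2510.24018.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 78, 2021–2042.

Martinussen, T. and Stensrud, M. J. (2023). Estimation of separable direct and indirect effects in continuous time. *Biometrics*, 79, 127–139. arXiv:2008.13126.

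Mou, W., Ding, P., Wainwright, M. J. and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

Robins, J. M. and Richardson, T. S. (2010). Alternative graphical causal models and the identification of direct effects. In *Causality and Psychopathology*. Oxford University Press.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 285–319.

Stensrud, M. J., Young, J. G., Didelez, V., Robins, J. M. and Hernán, M. A. (2022). Separable effects for causal inference in the presence of competing events. *Journal of the American Statistical Association*, 117, 175–183.

Susmann, H. P., McClean, A. and Díaz, I. (2025). Non-overlap average treatment effect bounds. arXiv:2509.20206.

## Appendix

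We use standard counting process calculus (Andersen et al., 1993). In particular, compensated counting processes with continuous compensators and no common jumps are orthogonal martingales, whose predictable variations are their compensators. We say that a regime $b$ *uses* arm $a$ if $b_j=a$ for some $j$.

### A.1 Two identities

Consider a second set of cumulative hazards $\Lambda^*_{ja}$, either continuous or step functions without common jumps. Define $S_b^*$ and $F_b^*$ by product integration, as in (5). Since $dQ_b=-\sum_{j\ge1}q_{jb}\,d\Lambda_{jb_j}$, we have

$$d(F_b^*+S_b^*Q_b)=S_b^*(s-)\sum_{j\ge1}q_{jb}\,d(\Lambda^*_{jb_j}-\Lambda_{jb_j}).$$

This is a form of the Duhamel equation (Gill and Johansen, 1990). Now $Q_b(0)=F_b(\tau)$ and $Q_b(\tau)=0$. Also, both $F_b^*(\tau)-F_b^*(v)$ and $S_b^*(v)Q_b(v)$ lie in $[0,S_b^*(v)]$. Therefore, for every $v\le\tau$,

$$\Bigl|F_b^*(\tau)-F_b(\tau)-\sum_{j\ge1}\int_0^vS_b^*(s-)q_{jb}\,d(\Lambda^*_{jb_j}-\Lambda_{jb_j})\Bigr|\le S_b^*(v)I(v<\tau). \tag{A.1}$$

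Next, let $f_a$ and $\tilde f_a$ be the true and working densities of the follow-up data given $A=a$ and $W=w$. Put $\bar R_a=(R_a\tilde R_a)^{1/2}$. Then

$$\int(f_a\tilde f_a)^{1/2}=\bar R_a(\tau)+\sum_{j=0}^K\int_0^\tau\bar R_a(\lambda_{ja}\tilde\lambda_{ja})^{1/2}ds,\qquad -d\bar R_a=\tfrac12\bar R_a\sum_{j=0}^K(\lambda_{ja}+\tilde\lambda_{ja})\,ds.$$

These give the familiar expression

$$h_a^2:=\int(f_a^{1/2}-\tilde f_a^{1/2})^2=\sum_{j=0}^K\int_0^\tau\bar R_a(\lambda_{ja}^{1/2}-\tilde\lambda_{ja}^{1/2})^2ds. \tag{A.2}$$

With $h^2=h_0^2+h_1^2$, we have $E\{h^2(W)\}=\sum_{j=0}^K\mathcal E_j^2$.

### A.2 The upper bound in Theorem 1

Let $n_a$ be the size of arm $a$, and let $\bar Y_a$ be the sum of $Y$ over that arm. We condition on the treatment assignments and assume that $n_0,n_1\ge n/4$. This fails with probability at most $2e^{-n/8}$, which is negligible because the loss is bounded. There are almost surely no ties, so

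$$\bar Y_a=n_a\prod_{j=0}^K\hat G_{ja}.$$

For a mixed regime $b$, let $u_b$ be the empirical first-passage time. For a pure regime, let $u_b$ be the first time at which $\hat S_b\le r$, capped at $\tau$. Let $v_b$ be the earlier of $u_b$ and the first time at which $\hat G_{0a}\le e^{-\Gamma}/2$ in an arm used by $b$. These are stopping times. For $0<s\le v_b$ and each arm $a$ used by $b$, the product formula gives

$$\bar Y_a(s-)\ge cnr^K=c/r,\qquad \hat S_b(s-)/\bar Y_a(s-)\le C/(nr^{K-1})=Cr^2 .$$

Let $M_b$ be the sum of integrals in (A.1) with $\Lambda^*=\hat\Lambda$ and $v=v_b$. It is a stopped martingale, and

$$EM_b^2\le Cr^2\,E\sum_{j\ge1}\int_0^{v_b}\hat S_b(s-)\,d\Lambda_{jb_j}=Cr^2\,E\{1-\hat S_b(v_b)\}\le Cr^2.$$

For an arm $a$ used by $b$, the stopped martingale

$$\frac{\hat G_{0a}(v_b)}{G_{0a}(v_b)}-1=-\int_0^{v_b}\frac{\hat G_{0a}(s-)}{G_{0a}(s)}\,d(\hat\Lambda_{0a}-\Lambda_{0a})$$

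has second moment at most $Cr$, by (3) and the lower bound on $\bar Y_a$. If $v_b<u_b$, it is at most $-1/2$ for some such arm. Hence $P(v_b<u_b)\le Cr$.

If $v_b=u_b$ and $b$ lies on the chosen path, the right side of (A.1) is at most $r$. Consequently,

$$E\max_{b\text{ on the path}}|\hat F_b(\tau)-F_b(\tau)|\le r+\sum_{b\in\{0,1\}^K}\bigl\{E|M_b|+P(v_b<u_b)\bigr\}\le Cr.$$

The loss is at most twice this maximum. ∎

### A.3 The upper bound in Theorem 2

Fix $w$, a regime $b$ and a time $u\le\tau$. Here $a$ ranges over the arms used by $b$. Write $\tilde S_b/\tilde R_a=U_aV_a$, where

$$U_a=\Bigl(\tilde G_{0a}\prod_{j:\,b_j\ne a}\tilde G_{ja}\Bigr)^{-1},\qquad V_a=\prod_{j:\,b_j\ne a}\tilde G_{jb_j}.$$

The function $U_a$ is increasing, and $V_a\le1$.

**Lemma.** *If $U_a(u)\le D$ for each arm used by $b$, then*

$$|E\{\varphi_b(O;u)\mid w\}-F_b(\tau)|\le C\{Dh^2+\tilde S_b(u)I(u<\tau)\},\qquad E\{\varphi_b(O;u)^2\mid w\}\le C(D+D^2h^2).$$

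*Proof.* For $s\le t\le u$, put

$$Z_a(s,t)=\sum_{j:\,b_j=a}\int_s^tU_aV_a\,\tilde q_{jb}\{dN_j-Y(\cdot-)\,d\tilde\Lambda_{ja}\}.$$

Then $\varphi_b=\tilde F_b(\tau)+2\sum_aI(A=a)Z_a(0,u)$. Let $E_a$ and $\tilde E_a$ denote expectation under $f_a$ and $\tilde f_a$.

**(i) A uniform bound.** The counting process part of $Z_a$ is at most $D$ in absolute value. For the compensator, differentiating $V_a\tilde Q_b$ shows that

$$B(t):=\sum_{j:\,b_j=a}\int_0^tV_a\tilde q_{jb}\,d\tilde\Lambda_{ja}=\tilde Q_b(0)-V_a(t)\tilde Q_b(t)-I(b_1\ne a)\int_0^tV_a\,d\tilde\Lambda_{1b_1}.$$

If $b_1\ne a$, then $V_a\le\tilde G_{1b_1}$, so the last term lies in $[0,1]$. Thus $|B|\le2$. Integration by parts bounds $|\int U_a\,dB|$ by $4D$ on every subinterval of $[0,u]$. Hence $|Z_a(s,t)|\le5D$.

**(ii) Moments.** Under the working law, $Z_a(s,u)$ has mean zero, and

$$\tilde E_aZ_a(s,u)^2\le D\sum_{j\ge1}\int_s^u\tilde S_b\,d\tilde\Lambda_{jb_j}\le D\tilde S_b(s).$$

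With $g=f_a^{1/2}-\tilde f_a^{1/2}$, we have $f_a-\tilde f_a=2\tilde f_a^{1/2}g+g^2$ and $f_a\le2\tilde f_a+2g^2$. Together with (i), this gives

$$|E_aZ_a(s,u)|\le2\{D\tilde S_b(s)\}^{1/2}h+5Dh^2,\qquad E_aZ_a(0,u)^2\le2D+50D^2h^2. \tag{A.3}$$

The second assertion of the lemma follows, since $D\ge1$.

**(iii) A Hardy-type inequality.** Put

$$\Delta_a(s)=\sum_{j=0}^K\int_0^s|\lambda_{ja}-\tilde\lambda_{ja}|,\qquad I_a=\int_0^\tau\bar R_a\,d(\Delta_a^2)<\infty.$$

By the Cauchy–Schwarz inequality, (A.2) and integration by parts,

$$I_a\le2h_a\Bigl\{2\sum_{j=0}^K\int_0^\tau\bar R_a\Delta_a^2(\lambda_{ja}+\tilde\lambda_{ja})\,ds\Bigr\}^{1/2}=4h_a\Bigl\{-\int_0^\tau\Delta_a^2\,d\bar R_a\Bigr\}^{1/2}\le4h_aI_a^{1/2}.$$

Thus $I_a\le16h_a^2$.

Let $\Delta=\sum_a\Delta_a$, and let $v$ be the first time at which $\Delta=1$, capped at $u$. On $[0,v]$ we have $\tilde S_b\le D\tilde R_a\le e^{1/2}D\bar R_a$. Since $\tilde S_b$ is decreasing and $\Delta^2\le2\sum_a\Delta_a^2$, integration by parts gives

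$$\tilde S_b(v)\Delta(v)^2\le\int_0^v\tilde S_b\,d(\Delta^2)\le2\sum_a\int_0^v\tilde S_b\,d(\Delta_a^2)\le CDh^2. \tag{A.4}$$

**(iv) The bias.** Apply (A.1) with the working hazards as the first set and the true hazards as the second. Computing $E_aZ_a(0,v)$ directly, we obtain

$$E(\varphi_b\mid w)-F_b(\tau)=\sum_{j\ge1}\int_0^v\tilde S_b\Bigl(\frac{R_{b_j}}{\tilde R_{b_j}}-\frac{S_b}{\tilde S_b}\Bigr)\tilde q_{jb}\,d(\Lambda_{jb_j}-\tilde\Lambda_{jb_j})+\sum_aE_aZ_a(v,u)+\eta, \tag{A.5}$$

where $|\eta|\le S_b(v)I(v<\tau)\le e\,\tilde S_b(v)I(v<\tau)$.

On $[0,v]$, both ratios are within $C\Delta$ of 1. The first sum is therefore at most $C\int_0^v\tilde S_b\Delta\,d\Delta\le CDh^2$ in absolute value. If $v=u$, the second sum vanishes and $\eta$ has the required bound. If $v<u$, then $\Delta(v)=1$, so $\tilde S_b(v)\le CDh^2$ by (A.4). In that case $\eta$ and, by (A.3), the second sum are both bounded by $CDh^2$. ∎

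To prove Theorem 2(a), take $D=e^\Gamma r_n^{-(K-1)}$. As in (4), the lemma applies to each regime on the chosen path, and $\tilde S_b(u)I(u<\tau)\le r_n$. Moreover,

$$E\{h^2(W)\}\le(K+1)\varepsilon^2\le(K+1)r_n^K.$$

After averaging over $W$, each $\hat\delta_j$ has bias at most $Cr_n$ and variance at most $Cr_n^{-(K-1)}/n\le Cr_n^2$. ∎

For the comparison in Section 4.1, use (A.5) with $v=u=\tau$, so that only the first sum remains. If $K=2$ and the censoring hazard is known, the difference of ratios in term $j$ is

$$\frac{G_{jb_j}}{\tilde G_{jb_j}}\Bigl(\frac{G_{ib_j}}{\tilde G_{ib_j}}-\frac{G_{ib_i}}{\tilde G_{ib_i}}\Bigr),\qquad i=3-j.$$

When all cumulative hazards are bounded, $E(\int_0^\tau|\lambda_{ja}-\tilde\lambda_{ja}|)^2=O(\mathcal E_j^2)$ by the Cauchy–Schwarz inequality. The bias is then $O(\varepsilon_1\varepsilon_2)$. The variance is $O(1/n)$ because (6) is bounded.

### A.4 The upper bounds in Theorem 3

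**Part (a).** Fix $w$ and a mixed regime $b$. Abbreviate $G_j=G_{jb_j}$, $\Lambda_j=\Lambda_{jb_j}$, $Q=Q_b$ and $\rho=\rho_b(u)$. By (1) and (3),

$$S_b^2\le\rho\,S_bS_{b'}\le e^\Gamma\rho\,R_{b_j}G_{3-j}\quad\text{on }[0,u],\qquad j=1,2. \tag{A.6}$$

From $dQ=-(1-Q)\,d\Lambda_1+Q\,d\Lambda_2$ we get

$$-d\bigl[G_2\{1-(1-Q)^2\}\bigr]=2G_2(1-Q)^2d\Lambda_1+G_2Q^2d\Lambda_2,$$

$$-d\bigl[G_1(1-Q^2)\bigr]=2G_1Q^2d\Lambda_2+G_1(1-Q)^2d\Lambda_1 .$$

The functions in square brackets lie in $[0,1]$. Hence $\int G_2(1-Q)^2d\Lambda_1$ and $\int G_1Q^2d\Lambda_2$ are each at most $1/2$. With (A.6), this gives

$$\sum_{j=1}^2\int_0^u\frac{S_b^2q_{jb}^2}{R_{b_j}}\,d\Lambda_j\le e^\Gamma\rho_b(u). \tag{A.7}$$

At the true hazards, the conditional variance of $\varphi_b(O;\tau)$ given $W$ is twice the left side with $u=\tau$. Its conditional mean lies in $[0,1]$. This proves (a).

**Part (b).** As in Appendix A.2, condition on assignments with $n_0,n_1\ge n/4$. The excluded event contributes at most $C/n$.

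Fix $u$. We may assume that $S_b(u)S_{b'}(u)\ge1/n$. Otherwise, replace $u$ by a time $u'$ at which this product equals $1/n$, and note that $S_b(u')^2\le\rho_b(u)/n$. Thus $nR_a\ge e^{-\Gamma}$ on $[0,u]$ in both arms.

Fix $j$ and $a=b_j$, and write $g=\hat G_{ja}$ and $y=\bar Y_a$. Let $\lambda'$ be the sum of the other two hazards in arm $a$, one of which is censoring. An event of cause $j$ occurs at rate $y\lambda_{ja}$ and sends $(g,y)$ to $(g(y-1)/y,\,y-1)$. Any other exit occurs at rate $y\lambda'$ and sends $(g,y)$ to $(g,y-1)$. Consider

$$X_1=\frac{g^2(y-1)_+}{\max(y,1)},\qquad X_2=\frac{g^2}{(y+1)(y+2)} .$$

For $y\ge2$, an event of cause $j$ multiplies $X_1$ by $1-2/y$, and other exits do not increase it. For $y\le1$, it remains zero. For $y\ge1$, an event of cause $j$ multiplies $X_2$ by $(y-1)^2(y+2)/y^3\le1$, and other exits multiply it by $1+2/y$.

The drifts of $X_1$ and $X_2$ are therefore at most $-2\lambda_{ja}X_1$ and $2\lambda'X_2$. It follows that

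$$EX_1\le G_j^2,\qquad EX_2\le G_j^2/(n_aR_a)^2.$$

For integers $y\ge1$, we have $(y+1)(y+2)\le6y^2$ and $1\le2(y-1)/y+y^{-2}$. Hence, on $[0,u]$,

$$E(g^2y^{-m};\,y>0)\le CG_j^2(nR_a)^{-m},\qquad m=0,1,2, \tag{A.8}$$

where the case $m=1$ follows from the other two by the Cauchy–Schwarz inequality.

Let $\nu$ be the first time at which an arm is empty. Apply (A.1) with $\Lambda^*=\hat\Lambda$ and $v=\min(u,\nu)$. The arms are independent, so (A.8) with $m=0,1$ and (A.7) bound the second moment of the martingale term by $C\rho/n$.

For the remainder, (A.8) gives $E\{\hat S_b(u)^2;\nu>u\}\le CS_b(u)^2$, and this term is needed only when $u<\tau$. An arm can become empty only when one individual is at risk. Using (A.8) with $m=2$, and then (A.6), we find

$$\begin{aligned}E\{\hat S_b(\nu-)^2;\nu\le u\}&=\sum_a\int_0^uE(\hat S_b^2;\,\bar Y_a=1,\ \bar Y_{1-a}>0)\,\frac{-dR_a}{R_a}\\&\le\frac{C\rho}{n^2}\sum_a\int_0^u\frac{-dR_a}{R_a^2}\le\frac{C\rho}{n}.\end{aligned}$$

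This proves (7).

Let $\beta_b^2$ denote the infimum in (7), so that $1/n\le\beta_b^2\le2$. Put $x=\beta_b/2$ and $x'=\beta_{b'}/2$. Let $u$ be the first time at which $S_b=x$ or $S_{b'}=x'$, capped at $\tau$. Then $\rho_b(u)\le1/x'$ and $\rho_{b'}(u)\le1/x$. Thus at least one of the inequalities

$$4x^2\le x^2+\frac1{nx'},\qquad 4x'^2\le x'^2+\frac1{nx}$$

holds. Either one implies that $\min(x,x')^2\max(x,x')\le1/(3n)$, and (8) follows. ∎

### A.5 The lower bounds

**(i) The laws.** There is no censoring, and $W$ is uniform on $[0,1]$. In arm 1, every cause has constant hazard $1/\tau$. Divide $[0,\tau]$ into nine equal periods. In arm 0, each hazard is constant within each period, and we call its integral over the period its *mass*.

Fix distinct causes $k$ and $l$, numbers $r,\zeta\in(0,1]$, a large number $L$, and a measurable set $\Xi\subset[0,1]$. The baseline law $P_0$ has the following masses in arm 0. All other masses are zero.

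| Period | Cause | Mass | Covariate values |
|---|---|---|---|
| 1 | every $j\ne k$ | $\log(1/r)$ | all |
| 2 | $k$ | $1$ | all |
| 4 | $k$ | $L$ | $w\notin\Xi$ |
| 7 | $l$ | $L$ | all |

Each alternative adds mass to one hazard in arm 0.

| Law | Period | Cause | Added mass | Covariate values |
|---|---|---|---|---|
| $P_j$, $j\ne k$ | 5 | $j$ | $1$ | $w\notin\Xi$ |
| $P_k$ | 2 | $k$ | $\zeta$ | all |
| $P_k'$ | 8 | $k$ | $1$ | all |

An individual reaches the modified part of $P_j$, $j\ne k$, or of $P_k'$ with probability at most $e^{-L}$. By (A.2), the squared Hellinger distance between $P_0$ and $P_k$ is at most $r^{K-1}\zeta^2$. The total variation distances for samples of size $n$ therefore satisfy, for $j\ne k$,

$$\mathrm{TV}(P_0^n,P_j^n)\le ne^{-L},\qquad \mathrm{TV}\{P_0^n,(P_k')^n\}\le ne^{-L},\qquad \mathrm{TV}(P_0^n,P_k^n)\le\zeta(nr^{K-1})^{1/2}. \tag{A.9}$$

**(ii) Separation of the effects.** Represent regime $b$ by independent Poisson processes with intensities $\lambda_{ib_i}$, whose first point determines the time and cause of failure. Adding mass $z\le1$ to $\lambda_{j0}$ has no effect if $b_j=1$. If $b_j=0$, it adds independent points of cause $j$. This can only increase $F_b(\tau)$ when $j=1$, and can only decrease it when $j\ne1$.

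Consider the regime in which $j$ is the only component at level 0, and let the mass be added in period $m\in\{2,5,8\}$. The indicator of failure from cause 1 changes if all of the following occur:

- there is an added point;
- there is no original point by the end of period $m$;
- the first original point lies in period $m+1$, and has cause 1 if $j\ne1$, or cause 2 if $j=1$.

Arm 0 has no hazard in period $m+1$. This event therefore has probability at least $cz\,G_{j0}(m\tau/9\mid w)$, with $G_{j0}$ computed under $P_0$.

For a rule $\sigma$, let $p_j(w)$ be the weight on orderings in which $j$ is last. Let $d_j(P)=|\delta_j(\sigma;P)-\delta_j(\sigma;P_0)|$. When only $\lambda_{j0}$ is increased, the first term of (2) is unchanged, and the second moves in the same direction for every ordering. There is thus no cancellation, and

$$d_j(P_j)\ge cr\int_{\Xi^c}p_j\quad(j\ne k),\qquad d_k(P_k)\ge c\zeta\int_0^1p_k,\qquad d_k(P_k')\ge c\int_\Xi p_k. \tag{A.10}$$

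**(iii) Reduction to testing.** Suppose that $\sum_{j=1}^K\mathrm{TV}(P_0^n,P_j^n)\le1/4$. Suppose also that the selected rule has $\sum_jd_j(P_j)\ge2K\eta$ with $P_0^n$-probability at least $1/2$.

Let $\ell_j$ be the loss evaluated at $P_j$. Since $d_j(P_j)\le\ell_0+\ell_j$, that event implies $\max_{0\le j\le K}\ell_j\ge\eta$. Hence

$$\sum_{j=0}^KP_j^n(\ell_j\ge\eta)\ge\sum_{j=0}^KP_0^n(\ell_j\ge\eta)-\tfrac14\ge\tfrac14 .$$

The risk is therefore at least $\eta/\{4(K+1)\}$ at one of these laws. The same argument applies with $P_k'$ in place of $P_k$. From now on, we take $L$ so large that $Kne^{-L}\le1/8$.

**(iv) Theorem 1.** Take $\Xi=\emptyset$, so that $W$ plays no role. Let $r=n^{-1/(K+1)}$ and $\zeta=r/8$. By (A.9), the total variation condition in (iii) holds. Since $\sum_jp_j=1$, (A.10) gives $\sum_jd_j(P_j)\ge cr$ for every rule. This proves the minimax lower bound.

For a rule fixed in advance, choose $j$ with $p_j\ge1/K$, and take $k\ne j$ and $r=1$. Then $d_j(P_j)\ge c$ and $\mathrm{TV}(P_0^n,P_j^n)\le1/8$. The risk is at least $c$ at one of these two laws.

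**(v) Theorem 2(b).** Choose $k$ with $\varepsilon_k=\varepsilon$, and increase $L$ so that $e^{-L}\le\min_{j\ge1}\varepsilon_j^2/2$. For the value of $r$ specified below, take as working hazards those of $P_0$ with $\Xi=\emptyset$. Then $\mathcal E_0=0$ throughout.

If $r_n=n^{-1/(K+1)}$, use the laws from the first part of (iv). The only nonzero squared errors are $\mathcal E_j^2\le e^{-L}$ under $P_j$, $j\ne k$, and $\mathcal E_k^2\le r^{K-1}\zeta^2\le1/n$ under $P_k$. All the laws thus belong to $\mathcal P(\tilde\lambda)$, and the bound follows.

Otherwise, put $r=\varepsilon^{2/K}/4$ and use $P_0$, the laws $P_j$ with $j\ne k$, and $P_k'$. If $\Xi$ has measure $|\Xi|\le2r$, the contribution of period 4 to $\mathcal E_k^2$ is at most

$$|\Xi|\,r^{K-1}\int_0^1Le^{-Lx/2}dx\le4r^K\le\varepsilon^2/4.$$

The mass added in period 5 or 8 contributes at most $e^{-L}$ to the squared error of its own cause. So all these laws belong to $\mathcal P(\tilde\lambda)$. By (A.10), the sum of the $K$ separations is at least $c\,\Theta$, where

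$$\Theta=\int_0^1\bigl[r\{1-p_k(w)\}I(w\notin\Xi)+p_k(w)I(w\in\Xi)\bigr]dw.$$

We choose $\Xi$ by a fine random partition, as in Robins and Ritov (1997). Fix a procedure. Divide $[0,1]$ into $J$ equal cells, include each in $\Xi$ independently with probability $r$, and draw the sample from the resulting $P_0$.

Condition on the sample, on any randomization in the procedure, and on the status of the cells that contain an observation. The selected rule is then fixed, and the other cells retain their independent Bernoulli statuses. Their contribution to $\Theta$ has mean at least $(1-n/J)r/2$ and variance at most $1/J$. As $J\to\infty$, the probability that both $\Theta\ge r/4$ and $|\Xi|\le2r$ therefore tends to one.

Hence there is a fixed $\Xi$ with $|\Xi|\le2r$ for which $P_0^n(\Theta\ge r/4)\ge1/2$. By (iii), the risk is at least $c\varepsilon^{2/K}$.

**(vi) Theorem 2(c).** Take $r=1$ and $\Xi=\emptyset$. Define $P_0$ with $(k,l)=(1,2)$ for $w\le1/2$ and $(k,l)=(2,1)$ for $w>1/2$, and use its hazards as working hazards. For each $j$, let $P_j$ add mass 1 to cause $j$ in period 5 wherever $j\ne k$. This set has probability at least $1/2$.

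With $L$ as in (v), these laws belong to $\mathcal P(\tilde\lambda)$ and satisfy the total variation condition in (iii). For a rule that is constant in $w$, step (ii) gives $d_j(P_j)\ge cp_j$ for every $j$. The sum is at least $c$, and (iii) applies.

**(vii) Theorem 3(c).** Take $K=2$, $k=1$, $\Xi=\emptyset$, $r=y$ and $\zeta=x/8$. Consider the four laws obtained from $P_0$ by making neither, one or both of the modifications that define $P_1$ and $P_2$. By the argument for (A.9), each sample law is within $1/4$ of $P_0^n$ in total variation.

The value of $F_{01}(\tau)$ depends only on the first modification, and its two values differ by at least $cx$, by (ii). The value of $F_{10}(\tau)$ depends only on the second, and its two values differ by at least $cy$.

For each parameter, choose one of its two values that the estimator misses by at least half the gap with $P_0^n$-probability at least $1/2$. One of the four laws has both chosen values. Under that law, each of these errors occurs with probability at least $1/4$, which proves the claim. ∎
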